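# Costly Evidence and Random Redaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender covertly acquires evidence at a smooth, posterior-mean-measurable cost and may then pay a flat fee for a public certificate. I study how the certificate should be designed. No classification of the evidence into intervals conveys more than three valuations. For any grading rule, a sharp inequality gives the amount of evidence that must be withheld from the receiver if the sender is to acquire it. When acquisition costs are below an explicit threshold, the receiver's best equilibrium across all schemes is attained by a strictly positive fee and random redaction: the certificate either states the evidence or is left blank. Redaction also approaches the highest profit that a certifier using exact reports and finitely many grades can guarantee across equilibria. I compute this guarantee for every quadratic cost, and for general costs in the limit as they vanish.

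**JEL Classifications:** C72; D82; D83; L15

## 1 Introduction

This paper asks how evidence should be certified when the party who submits it must first pay to produce it. A firm decides in private how thoroughly to investigate an asset, and then whether to take its findings to an auditor or a rating agency. The market sees the certificate, if there is one, and prices the asset. The certifier's rules thus determine both what the market is told and what the firm bothers to find out.

Whitmeyer and Zhang (2022a) analyze this game with a certifier who reports the evidence exactly. Their sender acquires at most two pieces of evidence, and none if certification is free. As evidence becomes cheap, play converges to the Pareto-worst equilibrium of the game with free learning. They close by asking how a profit-maximizing certifier would set its fee and use other instruments, such as coarse classifications.

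I keep their sender, their receiver and their flat fee, and let the certifier coarsen, randomize and offer a choice among grading procedures. Three questions arise. First, how much information can a scheme deliver? Second, which scheme is best for the receiver? Third, which is best for the certifier?

Coarse classification achieves little. However many interval grades there are, and however cheap evidence is, the receiver ends up with one of at most three valuations. The reason is that a sender pays for fine evidence only if her reward is strictly convex in it, while a receiver who sees the evidence rewards it linearly. With a flat fee, convexity has to be created by keeping part of the evidence from him. Theorem 4.1 says how much must be kept, for every scheme and every cost level.

When the cost is below an explicit threshold, the least wasteful way to do this is *random redaction*. The certifier either states the evidence or issues a blank certificate. Theorem 4.2 reduces the choice of the receiver's best scheme and equilibrium to the choice of two cutoffs. The sender pools low states and does not apply, learns intermediate states exactly, and pools high states. With quadratic costs, the probability of a blank falls linearly in the evidence until it reaches zero. Every optimal scheme in this cost range charges a strictly positive fee. The optimum therefore combines a disclosure cost, as in Verrecchia (1983), with a random loss of evidence, in the spirit of Dye (1985).

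Redaction also undoes the selection of the worst equilibrium. For small costs, a free scheme that does not depend on the prior induces full learning in *every* equilibrium, and the receiver's loss vanishes with the cost (Proposition 5.1).

A certifier who could select the equilibrium would take the entire surplus, as in Lizzeri (1999). The substantive question is what it can guarantee. For quadratic costs of any size, Theorem 4.3 gives the exact guarantee over all schemes built from exact reports and finitely many grades. For other costs, it gives bounds that meet as the cost vanishes. Redaction again approaches the optimum, now with an essentially constant probability of a blank. When evidence is cheap, the receiver's scheme seldom redacts and the certifier's almost always does. With a uniform prior and vanishing quadratic costs, redaction quadruples the certifier's profit.

Related work is discussed next. Section 2 sets up the model and Section 3 treats coarse classifications. Section 4 contains the main results, Section 5 takes costs to zero, and Section 6 concludes. Appendix A defines equilibrium and Appendix B holds the proofs.

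### 1.1 Related Work

The closest paper is Whitmeyer and Zhang (2022a), whose covert game is one of the schemes considered here. DeMarzo, Kremer and Skrzypacz (2019) study test choice and minimum standards when a test's cost does not depend on its informativeness. Shishkin (2019) obtains two-sided censorship from free evidence and an exogenous failure rate. Escudé (2023) finds verifiability constraints that induce full learning when covert learning is free. Here finer evidence costs more, and supplying the incentive to acquire it is what limits information.

Lizzeri (1999) shows that a certifier facing an informed seller can extract the surplus while revealing almost nothing, and gives a distributional condition under which that outcome is unique. To my knowledge, the idea of sorting applicants through a small chance of revelation goes back to his analysis. Theorem 4.3 adds an exact guarantee that covers priors for which extraction fails and sellers who must pay to learn. The gap between conditional means in that formula is familiar from signaling models such as Bénabou and Tirole (2006).

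The worst-equilibrium criterion follows Ali, Haghpanah, Lin and Siegel (2022), whose seller learns only from the intermediary's test and may conceal its result. Gan and Li (2024) apply it to a platform with quality-dependent prices. Bertomeu, Cheynel and Hu (2026) price certification for an informed firm when reports carry Gaussian noise. Harbaugh and Rasmusen (2018) and Asseyer and Weksler (2024) show that imprecise certificates can inform the market better by raising participation, and the latter obtain Dye's evidence structure from profit maximization. In none of these papers does the seller privately choose how finely to learn.

Rappoport and Somma (2017) and Whitmeyer and Zhang (2022b) show that a contract motivating flexible learning must mirror the curvature of its cost. They supply that curvature with money, whereas here it must come from Bayesian prices. The resulting tension recalls Grossman and Stiglitz (1980). Like Saeedi and Shourideh (2026) and Doval and Smolin (2024), I work with the agent's expectation of the market's expectation. The former also build ratings from mixtures of revelation and pooling, in order to motivate effort. I verify the sender's incentives with the price functions of Dworczak and Martini (2019).

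## 2 The Model

The state $\theta\in[0,1]$ has cdf $F$, mean $\mu$, and a density $f$ that is continuous and strictly positive on $[0,1]$. Log-concavity is not needed. The receiver (he) takes an action $p$, the *price*, and suffers the loss $(\theta-p)^2$. The sender (she) gets $p$ less her expenses.

The sender's *evidence* is a posterior mean $x$. She may choose any distribution $G$ of evidence in $\mathcal M(F)$, the set of mean-preserving contractions of $F$, at cost $\kappa\int c\,dG$. Here $\kappa>0$, $c\in C^2[0,1]$, $c''>0$ and $c(\mu)=0$. Write
$$k=\tfrac{\kappa}{2}\min c'',\qquad K=\tfrac{\kappa}{2}\max c'',\qquad D(x,y)=\kappa\,[c(x)-c(y)-c'(y)(x-y)],$$
so that $k(x-y)^2\le D(x,y)\le K(x-y)^2$. The cost is *quadratic* if $c(x)=(x-\mu)^2$, in which case $k=K=\kappa$.

A **scheme** consists of a fee $\gamma\ge0$, a finite set $J$ of grades, and, for each $x$, a nonempty set $Z_x$ of lotteries over $J\cup\{e\}$. The outcome $e$ is an exact certificate, which states $x$. The graph $Z=\{(x,q):q\in Z_x\}$ is closed. Three kinds of scheme deserve names.

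1. **Exact certification.** Every certificate is exact.
2. **Interval classification.** All lotteries are degenerate, and the evidence eligible for any given grade forms an interval.
3. **Redaction.** There is a single grade, the *blank*. If each $Z_x$ is a singleton, $\rho(x)$ denotes the probability of a blank.

Once the scheme is announced, play proceeds as follows.

1. The sender privately chooses $G$ and observes a draw $x$.
2. She either stays out, or applies by paying $\gamma$ and privately picking $q\in Z_x$.
3. The receiver sees the certificate drawn from $q$, or sees that she did not apply.
4. He chooses $p$.

The price is $x$ after an exact certificate, $b_j$ after grade $j$, and $\alpha$ after no application. I write $b$ for the price of a blank. Evidence $x$ is therefore worth
$$u(x)=\max\Big\{\alpha,\ \max_{q\in Z_x}\Big[q(e)x+\sum_j q(j)b_j\Big]-\gamma\Big\}$$
to the sender. In equilibrium, $G$ maximizes $\int(u-\kappa c)\,dG$ over $\mathcal M(F)$, her later choices attain $u$, and prices obey Bayes' rule. Every scheme has an equilibrium (Appendix B.5).

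For $m\in(0,1)$, let $\theta_m=F^{-1}(1-m)$ and
$$x_H(m)=\mathbb E[\theta\mid\theta\ge\theta_m],\qquad x_L(m)=\mathbb E[\theta\mid\theta<\theta_m].$$
These are extended to $m\in[0,1]$ by continuity.

## 3 Coarse Classification Benchmark

The sender can always merge some of her evidence into its mean. This deviation restricts every scheme.

**Lemma 3.1.** *In any equilibrium of any scheme:*

*(i) There are an interval $I$ with $G(I)=1$ and a bounded convex function $P$ on $I$ such that $u\le P+\kappa c$ on $I$, with equality $G$-almost everywhere.*

*(ii) If the sender stays out with positive probability, she does so only with evidence $x=\alpha$, almost surely, and*
$$u(x)\ge\alpha+D(x,\alpha)\quad\text{for $G$-almost every }x.\tag{1}$$

On the evidence she actually acquires, the sender's reward is at least as convex as her cost. Inequality (1) is the rent that applicants must be left.

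**Proposition 3.2.** *In any equilibrium of any interval classification, $p=x$ almost surely, and $p$ takes at most three values.*

The sender never pays to distinguish pieces of evidence that earn the same interval grade, so each grade reveals her evidence. An applicant's reward is then linear in $x$, and a line meets a strictly convex function at most twice.

## 4 Main Analysis

### 4.1 How Much Evidence Must Be Withheld

Let $H$ be a finite measure on $[0,r]$. Define the chord slope
$$s(x)=\kappa\,\frac{c(r)-c(x)}{r-x},\qquad s(r)=\kappa c'(r).$$
Let $\beta$ and $\lambda$ be the averages of $x$ and $s(x)$ under the weights $(r-x)\,dH(x)$, and set
$$\Lambda_r(H)=\int(r-x)(x-\beta)(s(x)-\lambda)\,dH(x).$$
If the weights vanish, set $\Lambda_r(H)=0$.

The difference quotients of $s$ are second divided differences of $\kappa c$, so they lie in $[k,K]$. Hence $s$ is strictly increasing and $\Lambda_r(H)\ge0$. The inequality is strict unless $H$ has at most one support point besides $r$. With quadratic costs,
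$$\Lambda_r(H)=\kappa\int(r-x)(x-\beta)^2\,dH(x).$$

**Theorem 4.1.** *Take any equilibrium of any scheme. Let $r=\max\operatorname{supp}G$, let $z=\alpha$, and let $H$ be the restriction of $G$ to $(z,1]$. Then*
$$\mathbb E(x-p)^2\ \ge\ \int_{[0,z]}(z-x)^2\,dG+\Lambda_r(H).\tag{2}$$
*If $\gamma=0$, or if the sender applies with probability one, then (2) also holds with $z=0$.*

The left side measures the evidence that the sender has and the receiver does not get. In particular, a scheme that induces full learning leaves the receiver with a loss of at least $\Lambda_1(F)$, since by Lemma 3.1 a fully informed sender always applies.

The idea of the proof is as follows. The left side is the covariance between the evidence and its expected underpricing, $x-\mathbb E[p\mid x]$. Incentives make the underpricing of applicants at least as concave as $-\kappa c$. Bayes' rule makes underpricing zero on average and nonnegative at the best evidence $r$. The least costly profile with these properties is
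$$N(x)=(r-x)(s(x)-\lambda)=\kappa c(r)-\kappa c(x)-\lambda(r-x).\tag{3}$$

### 4.2 The Receiver's Scheme

Redaction underprices evidence $x$ by $\rho(x)(x-b)$, so it can reproduce (3).

For cutoffs $0\le t_1\le t_2\le1$, let $a=\mathbb E[\theta\mid\theta\le t_1]$ and $r=\mathbb E[\theta\mid\theta\ge t_2]$, with $a=0$ if $t_1=0$ and $r=1$ if $t_2=1$. Define
$$L(t_1,t_2)=\int_0^{t_1}(\theta-a)^2\,dF+\Lambda_r\big(F|_{[t_1,t_2]}\big)+\int_{t_2}^1(\theta-r)^2\,dF,$$
where the restriction of $F$ is not normalized. When $t_1<t_2$, take $s,\beta,\lambda,N$ from the middle term and let $b$ solve $s(b)=\lambda$. Consider the redaction scheme
$$\rho(x)=(r-x)^+\,\frac{s(x)-s(b)}{x-b},\qquad \gamma=t_1-a-N(t_1)-D(t_1,a),\tag{4}$$
with $\rho(b)$ defined by continuity. For quadratic costs, the rule is just $\rho(x)=\kappa(r-x)^+$.

**Theorem 4.2.** *Suppose $K\le1/3$.*

*(i) The receiver's smallest expected loss, over all schemes and all their equilibria, is $L^*=\min L(t_1,t_2)$. Every minimizer has $0<t_1<t_2<1$.*

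*(ii) For any $t_1<t_2$, scheme (4) has an equilibrium with loss $L(t_1,t_2)$ in which (2) holds with equality. The sender pools the states below $t_1$ and stays out, learns the states in $[t_1,t_2]$ and applies, and pools the states above $t_2$ and applies.*

*(iii) Every scheme that attains $L^*$ charges a strictly positive fee.*

The two pools serve different purposes. Pooling at the top lowers $r$, which reduces the redaction needed below it. Pooling at the bottom spares the receiver from confusing the worst evidence with a blank. The fee supports this bottom pool by putting a convex kink in the sender's reward without withholding any evidence.

The lower bounds in Theorems 4.1 and 4.2 use only Bayes' rule and the sender's optimality. They therefore also hold for measurable grading rules with infinitely many grades.

### 4.3 The Certifier's Scheme

The certifier earns $\gamma$ times the probability of an application. This is at most $\mu$, because the expected price is $\mu$ and the sender can secure zero. A scheme that charges $\mu$ and always issues a blank attains this bound if $\alpha=0$. But that scheme also has an equilibrium in which nobody applies.

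Call the infimum of profit across a scheme's equilibria its *guarantee*, and let $\Pi^*$ be the supremum of the guarantees of all schemes. Define
$$\Delta(m)=x_H(m)-x_L(m),\qquad \underline\Delta(m)=\min_{0\le n\le m}\Delta(n),$$
$$\Pi(v)=\max\big\{\,m(d-vd^2)\ :\ 0\le m\le1,\ \ 0\le d\le\underline\Delta(m)\,\big\}.$$

**Theorem 4.3.** *If the cost is quadratic, then for every $\kappa>0$,*
$$\Pi^*=\Pi(\kappa),$$
*and redaction schemes approach this guarantee. For a general cost, $\Pi^*\le\Pi(k)$. If in addition $K\le1/2$, redaction schemes guarantee every profit below $\Pi(2K-k)$.*

To read the formula, suppose a fraction $m\in(0,1)$ applies. The gap $d$ between the average applicant and a non-applicant is at most $\Delta(m)$. Of this gap, (1) leaves the sender at least $\kappa d^2$, so the fee is at most $d-\kappa d^2$. A fixed-point argument shows that if the fee violates this bound at some participation level, there is an equilibrium with lower participation. The certifier must therefore respect the bound at every level up to its target, which explains the running minimum.

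The schemes that approach the bound report the evidence with the constant probability $2\kappa d$. This makes the sender want to separate applicants from non-applicants by $d$, and leaves her no unnecessary rent. One high value of the evidence may also opt for an almost exact certificate. That option attracts the first applicants even if the receiver takes the worst view of an unexpected blank.

### 4.4 Uniform Prior, Quadratic Cost Example

Let $F$ be uniform and the cost quadratic. A price with $n$ values leaves a loss of at least $1/(12n^2)$. The loss is thus at least $1/48$ under exact certification, which yields at most two prices, and at least $1/108$ under any interval classification. Neither bound depends on $\kappa$. For $\kappa\le1/3$, the optimal redaction scheme leaves less than $L(0,1)=\kappa/36$.

Since $\Delta\equiv1/2$, the certifier's guarantee is
$$\Pi^*=\begin{cases}\tfrac12-\tfrac\kappa4,&\kappa\le1,\\[2pt] \tfrac1{4\kappa},&\kappa\ge1.\end{cases}$$
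Compare exact certification. For $\kappa<1$, the example in Whitmeyer and Zhang (2022a) gives an application probability of $(2-\kappa-4\gamma)/(2-2\kappa)$, truncated to $[0,1]$. The resulting maximal profit tends to $1/8$ as $\kappa\downarrow0$, whereas $\Pi^*$ tends to $1/2$.

## 5 Escaping the Pareto-Worst Equilibrium

Theorem 4.2 lets the receiver select the equilibrium. A simpler scheme needs no selection and no knowledge of the prior.

**Proposition 5.1.** *Let $K<\varepsilon\le1/2$, $\gamma=0$ and $\rho(x)=\varepsilon(1-x)$. In every equilibrium the sender learns the state and applies. The receiver's loss is*
$$\varepsilon\int_0^1(1-\theta)(\theta-\beta)^2\,dF,\qquad\text{where }\ \beta=\frac{\mathbb E[\theta(1-\theta)]}{1-\mu}.$$

Whatever the price $b$ of a blank, an applicant expects $x-\varepsilon(1-x)(x-b)$. The second derivative is always $2\varepsilon$, so her reward has the curvature of a quadratic scoring rule regardless of the receiver's conjecture.

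**Corollary 5.2.** *Fix $F$ and $c$, and let $\kappa\downarrow0$.*

*(i) $L^*/\Lambda_1(F)\to1$, so $L^*$ is of exact order $\kappa$. The fee (4) at a minimizer of $L$ is of exact order $\sqrt\kappa$.*

*(ii) With quadratic costs, the scheme of Proposition 5.1 with $\varepsilon=\kappa+\kappa^2$ yields the loss $(1+o(1))L^*$ in every equilibrium.*

*(iii) $\Pi^*\to\max_m m\,\underline\Delta(m)$. This limit is the full surplus $\mu$ if and only if $\Delta(m)\ge\mu$ for all $m$, which holds whenever $f$ is nonincreasing.*

## 6 Discussion

The analysis supports three conclusions about flat-fee certification.

1. Fine evidence is acquired only if some of it is withheld, and interval grades cannot do the withholding.
2. When $K\le1/3$, a positive fee combined with random redaction gives the receiver his best equilibrium across all schemes.
3. Redaction also approaches the certifier's best guarantee, for all quadratic costs and for general costs as they vanish.

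Two problems remain open. One is the exact guarantee for a fixed non-quadratic cost. The other is the receiver's general problem when $K>1/3$.

Some bound on costs is needed in Theorem 4.2(iii). With quadratic costs the sender can secure zero, so $\operatorname{Var}(p)\le\operatorname{Var}(x)\le\mu/\kappa$. For large $\kappa$, the distribution with mean $\mu$ on the two roots of $x=\kappa(x-\mu)^2$ is feasible and has variance $\mu/\kappa$. Take the free scheme that offers exact certificates only at those roots and blanks everywhere. With $\alpha=b=0$, we have $u-\kappa c\le0$ with equality at the roots, so this distribution is an equilibrium choice. A zero fee is then optimal.

Three features of the model matter. The fee is flat, whereas a fee contingent on the findings could supply convexity directly. Applications and certificates are public. Finally, the certifier verifies the posterior mean and not the experiment that produced it. Relaxing any of these gives a different design problem.

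## A Equilibrium Definition

Let $Y$ be the disjoint union of $Z$ and a copy of $[0,1]$ that represents staying out. A strategy is a Borel probability measure $\sigma$ on $Y$ whose evidence marginal $G$ lies in $\mathcal M(F)$. We have $\mathbb E[\theta\mid x]=x$, and given $x$ the sender's choice and the certificate are independent of $\theta$.

Discard any grade that can never be issued. Let $B_j$ be the closed convex hull of the evidence that can receive grade $j$. An **equilibrium** is a strategy together with prices $\alpha\in[0,1]$ and $b_j\in B_j$ such that:

1. $\sigma$ maximizes the expected price net of the fee and of $\kappa\int c\,dG$;
2. $\int_{Y\setminus Z}(x-\alpha)\,d\sigma=0$, and $\int_Z q(j)(x-b_j)\,d\sigma=0$ for each $j$.

Since $Z$ is compact, $u$ is bounded and upper semicontinuous, and a measurable choice attains it. Condition 1 is thus the one described in Section 2. Condition 2 implies $\mathbb E[x\mid p]=p$. It also implies that applicants' average price equals their average evidence.

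I use two feasibility facts.

**(F1)** Conditional on an event of probability $m>0$ that is defined by the sender's evidence and choice, the mean of $x$ equals the mean of $\theta$. It is therefore at most $x_H(m)$, with equality only if the event is $\{\theta\ge\theta_m\}$ up to a null set. The symmetric statement holds for low states. In particular, $G$ has no atom at $0$ or $1$.

**(F2)** $G\in\mathcal M(F)$ if and only if $\int_0^vG^{-1}\ge\int_0^vF^{-1}$ for all $v\in[0,1]$, with equality at $v=1$ (Shaked and Shanthikumar, 2007, Section 3.A). If $G$ has finite support, the left side is piecewise linear and the right side is convex. It then suffices to check the inequality at the cumulative masses of the atoms.

## B Omitted Proofs

### B.1 Lemma 3.1 Proof

(i) Put $U=u-\kappa c$. Let $\mathcal H$ be the convex set of probability measures $H$ such that $tH\le G$ for some $t>0$, and let $I$ be the set of their means. Then $I$ consists of the interior of the convex hull of $\operatorname{supp}G$, together with any endpoint that is an atom of $G$. Hence $G(I)=1$. Define
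$$P(y)=\inf\Big\{\int U\,dH\ :\ H\in\mathcal H\text{ has mean }y\Big\}.$$
This function is bounded and convex on $I$. Replacing $tH$ by an atom at its mean is feasible, so the optimality of $G$ gives $U\le P$ on $I$.

Let $\ell\le P$ be affine. If $\{U<\ell\}$ had positive probability, conditioning $G$ on it would give some $H\in\mathcal H$, with mean $y$, such that $\int U\,dH<\ell(y)\le P(y)$. This is impossible. On the interior of $I$, $P$ is the supremum of countably many such $\ell$, so $U\ge P$ almost everywhere there. At an endpoint $y$ that is an atom, taking $H=\delta_y$ gives $P(y)\le U(y)$.

(ii) The strictly convex function $P+\kappa c$ is at least $\alpha$ on $I$, and it equals $\alpha$ at the evidence of almost every non-applicant. It has at most one minimizer, so non-applicants share a single value of $x$. By Bayes' rule that value is $\alpha$.

For $x\in I$ and $t\in(0,1]$, convexity and $P\ge\alpha-\kappa c$ give
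$$P(x)-P(\alpha)\ge\frac{P(\alpha+t(x-\alpha))-P(\alpha)}{t}\ge-\kappa\,\frac{c(\alpha+t(x-\alpha))-c(\alpha)}{t}.$$
Letting $t\downarrow0$ yields $P(x)+\kappa c(x)\ge\alpha+D(x,\alpha)$, which proves (1). ∎

### B.2 Proposition 3.2 Proof

Almost every applicant who receives grade $j$ has $x\in I$ and $P(x)+\kappa c(x)=b_j-\gamma$. Suppose two distinct such values of $x$ receive $j$. Their midpoint $y$ is also eligible for $j$, so
$$u(y)\ge b_j-\gamma>P(y)+\kappa c(y),$$
contradicting Lemma 3.1. Each grade in use thus comes from a single value of $x$. Together with Lemma 3.1(ii), this gives $p=x$ almost surely.

Applicants then satisfy $P(x)+\kappa c(x)=x-\gamma$, which has at most two solutions. Non-applicants add at most one value. ∎

### B.3 Theorem 4.1 Proof

Let $w(x)=\mathbb E[p\mid x]=u(x)+\gamma\Pr(\text{apply}\mid x)$ and $h(x)=x-w(x)$. For each permitted choice of $z$, we have $w\ge z$. By Lemma 3.1, we also have $w=P+\kappa c+\gamma$ almost everywhere on $(z,1]$.

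Since $\mathbb E[x\mid p]=p$,
$$\int h\,dG=0,\qquad \mathbb E(x-p)^2=\mathbb E[(x-z)(x-p)]=\int(x-z)h\,dG.$$
On $[0,z]$ we have $h\le x-z\le0$. This region therefore contributes at least the first term of (2), and $\int h\,dH\ge0$.

It remains to prove $\int(x-z)h\,dH\ge\Lambda_r(H)$. If $H$ is zero or concentrated at $r$, this follows from $\int h\,dH\ge0$. Otherwise define on $I$ the bounded concave function
$$g(x)=x-\gamma-P(x)-\kappa c(r)+\lambda(r-x).$$
Then $h=N+g$ holds $H$-almost everywhere. The definition of $\lambda$ gives
$$\int N\,dH=0,\qquad\int(x-z)N\,dH=\Lambda_r(H).$$
In particular, $\int g\,dH\ge0$.

Next, $p\le r$ almost surely, so $g(x)\ge x-r-N(x)$ for $H$-almost every $x$. If $r$ is an atom of $G$, this gives $g(r)\ge0$. If not, extend $g$ to $r$ by its left limit. The inequality holds along a sequence increasing to $r$, so again $g(r)\ge0$.

By concavity, $\{g\ge0\}$ is an interval with right endpoint $r$. Let $y$ be the larger of $z$ and its left endpoint. Then $(x-y)g(x)\ge0$ for $H$-almost every $x$, and
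$$\int(x-z)g\,dH=\int(x-y)g\,dH+(y-z)\int g\,dH\ge0.\qquad∎$$

### B.4 Theorem 4.2 Proof

**Step 1: every equilibrium has loss at least $\min L$.** Take $z$, $r$ and $H$ from Theorem 4.1. For finite measures $H'$ on $[z,r]$, define
$$\Phi(H')=\int(x-z)^2\,dH'-\Lambda_r(H').$$
We have $\mathbb E(\theta-p)^2=\mathbb E(\theta-z)^2-\mathbb E(x-z)^2+\mathbb E(x-p)^2$. So (2) gives
$$\mathbb E(\theta-p)^2\ge\mathbb E(\theta-z)^2-\Phi(H).\tag{5}$$
If $H=0$, the right side is at least $\operatorname{Var}(\theta)=L(0,0)$. Suppose instead that $H$ has mass $m>0$.

Choose $t_2$ with $\mathbb E[\theta\mid\theta\ge t_2]=r$, and set
$$t_1=\min\{\max\{z,\theta_m\},\,t_2\},\qquad H_1=F|_{[t_1,t_2]}+(1-F(t_2))\,\delta_r.$$
The measure $H_1$ is carried by $[z,r]$. I claim that $\Phi(H)\le\Phi(H_1)$.

Let $\bar\theta$ equal $\theta$ when $\theta<t_2$ and $r$ otherwise. Fix $y\in[z,r)$ and let $n=\Pr(x>y)\le m$. By (F1),
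$$\mathbb E[x\mid x>y]\le\min\{r,x_H(n)\}=\mathbb E[\bar\theta\mid\theta\ge\theta_n].$$
It follows that
$$\int(x-y)^+dH\le\mathbb E\big[(\bar\theta-y)^+\mathbf 1_{\theta\ge\theta_m}\big]\le\int(x-y)^+dH_1.\tag{6}$$
The last step holds because any state in $[\theta_m,t_1)$ has $\bar\theta=\theta<z$.

If $t_1=t_2$, then $H_1$ is concentrated at $r$, and (6) at $y=z$ gives
$$\Phi(H)\le(r-z)\int(x-z)\,dH\le(r-z)\int(x-z)\,dH_1=\Phi(H_1).$$

If $t_1<t_2$, then $t_1\ge\theta_m$, so $H_1$ has mass at most $m$. Let $H_\tau=(1-\tau)H+\tau H_1$. The map $\tau\mapsto\Phi(H_\tau)$ is continuous on $[0,1]$. For $\tau\in(0,1)$, differentiating the covariance that defines $\Lambda_r$ gives
$$\frac{d}{d\tau}\Phi(H_\tau)=\int\psi\,d(H_1-H),\qquad\psi(x)=(x-z)^2-(x-\beta)N(x),$$
where $\beta$, $\lambda$ and $N$ are computed from $H_\tau$.

We have $\beta\ge z$ and $\lambda\ge s(z)\ge\kappa c'(z)$. So $N(z)\le0$ and $N'(z)=\lambda-\kappa c'(z)\ge0$. Hence
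$$\psi(z)=(\beta-z)N(z)\le0,\qquad\psi'(z)=-N(z)+(\beta-z)N'(z)\ge0.$$
Since $\lambda$ is an average of chord slopes of $\kappa c$, we have $|\lambda-\kappa c'(x)|\le2K$ for all $x$. Therefore
$$\psi''(x)=2-2\big(\lambda-\kappa c'(x)\big)+(x-\beta)\kappa c''(x)\ge2-6K\ge0.$$
Now write
$$\psi(x)=\psi(z)+\psi'(z)(x-z)+\int_z^r\psi''(y)(x-y)^+\,dy.$$
By (6) and the comparison of masses, each term has a nonnegative integral against $H_1-H$. This proves the claim.

Substituting $H_1$ for $H$ in (5) gives
$$\mathbb E(\theta-p)^2\ge\int_0^{t_1}(\theta-z)^2dF+\Lambda_r\big(F|_{[t_1,t_2]}\big)+\int_{t_2}^1(\theta-r)^2dF\ge L(t_1,t_2).$$

**Step 2: implementation.** Fix $t_1<t_2$ and take scheme (4), with prices $\alpha=a$ and $b$. The function $\rho$ is continuous, with values in $[0,K]$. The fee is positive because $N(t_1)<0$ and $D(t_1,a)\le t_1-a$.

An applicant's expected price is $x-N(x)$ for $x\le r$. For $x>r$ it is $x$, which is at most $x-N(x)$ because $N$ is concave with $N(r)=0$ and $N'(r)\le0$. Her payoff net of all costs is thus at most
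$$\ell_2(x)=x-\gamma-\kappa c(r)+\lambda(r-x),$$
with equality on $[0,r]$. A non-applicant's net payoff is at most
$$\ell_1(x)=a-\kappa c(a)-\kappa c'(a)(x-a),$$
with equality at $a$.

The fee makes $\ell_1(t_1)=\ell_2(t_1)$, and $\ell_2'-\ell_1'=1-\lambda+\kappa c'(a)\ge1-2K>0$. So the convex function $\ell=\max\{\ell_1,\ell_2\}$ equals $\ell_1$ below $t_1$ and $\ell_2$ above it. Any strategy earns at most $\int\ell\,dG\le\int\ell\,dF$. The strategy in (ii) earns exactly $\int\ell\,dF$, since it pools only intervals on which $\ell$ is affine.

Bayes' rule holds for blanks because $\int_{t_1}^{t_2}\rho(x)(x-b)\,dF=\int_{t_1}^{t_2}N\,dF=0$. It holds for non-applicants by the definition of $a$. Finally,
$$\mathbb E(x-p)^2=\int_{t_1}^{t_2}(x-b)N\,dF=\Lambda_r\big(F|_{[t_1,t_2]}\big).$$
So (2) binds and the loss is $L(t_1,t_2)$. This proves (ii).

**Step 3: minimizers are interior.** $L$ is continuous, so it has a minimizer.

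Suppose $t_1=t_2>0$. Lowering $t_1$ by $\delta$ reduces the first term of $L$ by $f(t_1)(t_1-a)^2\delta+o(\delta)$ and raises the second by $O(\delta^3)$. Such a point is not a minimizer. Neither is $(0,0)$, because $L(0,0)=L(1,1)$.

For $t_1<t_2$,
$$\frac{\partial L}{\partial t_1}=f(t_1)\Big[(t_1-a)^2-(r-t_1)(\beta-t_1)(\lambda-s(t_1))\Big].\tag{7}$$
This is negative at $t_1=0$, so a minimizer has $t_1>0$.

The expression $\int_{t_1}^{t_2}(\theta-\beta)N(\theta)\,dF$ for the middle term is stationary in $\beta$ and $\lambda$. Hence, for $t_1<t_2<1$,
$$\frac{\partial L}{\partial t_2}=f(t_2)\big[(t_2-\beta)N(t_2)-(r-t_2)^2\big]+\frac{f(t_2)(r-t_2)}{1-F(t_2)}\big(\kappa c'(r)-\lambda\big)\int_{t_1}^{t_2}(\theta-\beta)\,dF.$$
As $t_2\uparrow1$, the bracket tends to zero and the fraction tends to $1/2$. The last two factors have strictly positive limits, because $s$ is strictly increasing and the weights $1-\theta$ are strictly decreasing. So a minimizer has $t_2<1$. With Steps 1 and 2, this proves (i).

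**Step 4: the fee.** If $\gamma=0$, run Step 1 with $z=0$. Then $m=1$ by (F1), so $t_1=0$. The loss is at least $L(0,t_2)$, which exceeds $L^*$ by Step 3. ∎

### B.5 Theorem 4.3 Proof

I first prove two auxiliary results. Let $\Gamma(\delta)=\max_{0\le d\le\delta}(d-kd^2)$, which is continuous and nondecreasing.

**Lemma B.1.** *Every scheme has an equilibrium. If $\bar m\in(0,1)$ and $\gamma>\Gamma(\Delta(\bar m))$, the scheme has an equilibrium in which the probability of applying is below $\bar m$.*

*Proof.* The set of strategies is convex and weakly compact, and the application probability $m(\sigma)=\sigma(Z)$ is continuous on it. Introduce a surcharge $\tau\in[0,2]$. Map each triple of a strategy $\sigma$, prices and a surcharge to the product of three sets:

- the sender's best replies to those prices when the fee is $\gamma+\tau$;
- the admissible prices that satisfy condition 2 of Appendix A given $\sigma$;
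- the maximizers of $\tau'(m(\sigma)-\bar m)$ over $\tau'\in[0,2]$.

All integrands are jointly continuous, so this correspondence has a closed graph. Its values are nonempty and convex. Such a correspondence from a compact convex subset of a locally convex Hausdorff space to itself has a fixed point (Glicksberg, 1952). The fixed point is an equilibrium with fee $\gamma+\tau$. Holding $\tau$ at zero instead proves existence.

Let $m$ be the application probability at the fixed point. If $m>\bar m$, then $\tau=2$ and nobody applies, a contradiction.

Suppose $m=\bar m$, and let $\nu$ be the applicants' mean evidence, which is also their mean price. Averaging (1) over applicants and using Jensen's inequality gives
$$\nu-\gamma-\tau\ge\alpha+k(\nu-\alpha)^2.$$
Thus $\nu-\alpha\ge0$, and $\nu-\alpha\le\Delta(\bar m)$ by (F1). Hence $\gamma\le\Gamma(\Delta(\bar m))$, again a contradiction.

So $m<\bar m$, which forces $\tau=0$. ∎

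**Lemma B.2.** *If an equilibrium has $G=\delta_\mu$ and the sender stays out with positive probability, then $u(x)\le\mu+D(x,\mu)$ for all $x\in(\mu,1)$.*

*Proof.* Here $\alpha=\mu$ and the sender earns $\mu$. For small $n$, (F2) allows her to put probability $n$ on $x$ and the rest on one point $\mu-O(n)$, where she stays out. This gains $n[u(x)-\mu-D(x,\mu)]+O(n^2)$. ∎

**The upper bound.** Given a scheme, let $m_0$ be the infimum of the $m\in(0,1)$ with $\Gamma(\Delta(m))<\gamma$, or $m_0=1$ if there are none. By Lemma B.1, the guarantee is at most $\gamma m_0$. If $m_0>0$, continuity gives $\gamma\le\Gamma(\Delta(n))$ for all $n\in[0,m_0]$. Hence
$$\gamma m_0\le m_0\,\Gamma(\underline\Delta(m_0))\le\Pi(k).$$

**The construction.** Assume that the cost is quadratic or that $K\le1/2$. Put $v=2K-k\ge K$. Choose
$$M\in(0,1],\qquad 0<d<\min\{\underline\Delta(M),\,1/(2v)\},\qquad 0<\gamma<d-vd^2.$$
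The supremum of $\gamma M$ over these choices is $\Pi(v)$. For quadratic costs, $v=k=\kappa$. It therefore suffices to build a redaction scheme with fee $\gamma$ whose equilibria all have application probability at least $M$.

Set
$$\varepsilon=2Kd<1,\qquad\zeta=\underline\Delta(M)-d,\qquad m_1=1-F(1-\zeta)\in(0,1).$$
The set of $x\in[\mu,1]$ with $(x-\mu)-K(x-\mu)^2>\gamma$ is an interval. It contains a neighborhood of $\mu+d$, since $d<\Delta(0)=1-\mu$. Let $\hat x$ be its supremum. If $K\le1/2$, then $\hat x=1$. Pick $x^*<\hat x$ in this interval, so close to $\hat x$ that
$$x^*>x_H(\zeta m_1)\ \ \text{if }\hat x=1,\qquad x^*-x_L(m_1)>\hat x-\mu\ \ \text{if }\hat x<1.\tag{8}$$
Then pick $\eta\in(0,1-\varepsilon)$ such that
$$(x^*-\mu)-K(x^*-\mu)^2>\gamma+\eta.\tag{9}$$

Every applicant may take the *standard* lottery, which is exact with probability $\varepsilon$ and blank otherwise. An applicant with evidence $x^*$ may instead take the *premium* lottery, which is exact with probability $1-\eta$.

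Suppose, toward a contradiction, that some equilibrium has application probability $m<M$.

*Step 1: someone applies.* If $m=0$, Lemma 3.1 gives $G=\delta_\mu$. Since $u(x^*)\ge x^*-\eta-\gamma$, inequality (9) contradicts Lemma B.2. So $0<m<1$.

*Step 2: the form of the equilibrium.* Non-applicants have evidence $\alpha$. The net payoff from the standard lottery,
$$W(x)=\varepsilon x+(1-\varepsilon)b-\gamma-\kappa c(x),$$
is strictly concave. Its users must therefore share one value $y$ of the evidence, since otherwise merging them is profitable.

If all applicants have evidence $x^*$, then $b=x^*$ and the two lotteries pay the same. Reassigning them all to the standard lottery preserves the equilibrium and $m$. We may thus assume that the standard lottery is used, and that $y\ne x^*$ if the premium lottery is used too.

Let $n$ be the probability that the premium lottery is used. If $n=0$, then $b=y$. If $n>0$, its optimality requires $(1-\eta-\varepsilon)(x^*-b)\ge0$. As $b$ is a strict convex combination of $y$ and $x^*$, this gives $y<b<x^*$. In both cases $b\ge y$.

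Also $y\ge\alpha$. This is because the standard lottery's expected price is strictly increasing in the evidence, and it is weakly preferred to staying out at $y$, while the reverse holds at $\alpha$.

*Step 3: $y-\alpha<d$.* The sender can merge a small part of the atom at $\alpha$ into the atom at $y$. Per unit of mass moved, this gains, to first order,
$$W(y)+W'(y)(\alpha-y)-\big(\alpha-\kappa c(\alpha)\big)=(1-\varepsilon)(b-\alpha)+D(\alpha,y)-\gamma.$$
If $y-\alpha\ge d$, the gain is at least $(1-\varepsilon)d+kd^2-\gamma=d-vd^2-\gamma>0$. So $y-\alpha<d$.

*Step 4: $\alpha=x_L(m)$.* Otherwise $\alpha>x_L(m)$. By (F2), the sender can then slightly lower the non-applicants' evidence and raise that of the standard applicants, keeping their masses and their joint mean. The first-order gain is a positive multiple of
$$W'(y)+\kappa c'(\alpha)=\varepsilon-\kappa\big(c'(y)-c'(\alpha)\big)\ge2K\big(d-(y-\alpha)\big)>0,$$
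which is impossible.

*Step 5: the contradiction.* By Step 4 and (F1), the sender applies exactly when $\theta\ge\theta_m$. So the applicants' mean is $\nu=x_H(m)$, and $y\ge\theta_m$. Since $\nu-\alpha=\Delta(m)\ge\underline\Delta(M)$, Step 3 gives $\nu-y>\zeta$. It follows that $1-\theta_m>\zeta$, so $m>m_1$. It also follows that $n>0$ and
$$n\ge n(x^*-y)=m(\nu-y)>\zeta m_1.$$

If $\hat x=1$, then (F1) gives $x^*\le x_H(n)\le x_H(\zeta m_1)$, contradicting (8).

If $\hat x<1$, the cost is quadratic and $\hat x-\mu$ is the larger root of $\delta-\kappa\delta^2=\gamma$. Since $\alpha=x_L(m)\le x_L(m_1)$, (8) gives $x^*-\alpha>\hat x-\mu$. Using $b<x^*$, we obtain
$$u(x^*)\le x^*-\gamma<\alpha+\kappa(x^*-\alpha)^2.$$
As $x^*$ is an atom of $G$, this contradicts (1). ∎

### B.6 Proposition 5.1 Proof

An applicant expects the price $w(x)=x-\varepsilon(1-x)(x-b)$. For any $b\in[0,1]$, $w$ is strictly increasing because $\varepsilon\le1/2$. Moreover, $w-\kappa c$ is strictly convex because $\varepsilon>K$.

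Suppose the sender stays out with positive probability. She then does so with evidence $\alpha$, and $\alpha<1$ by (F1). Optimality requires $w(\alpha)\le\alpha$, that is, $b\le\alpha$. Applicants have $w(x)\ge\alpha\ge w(\alpha)$, and hence $x\ge\alpha$.

Since $x<1$ almost surely, almost every applicant receives a blank with positive probability. If $x>\alpha$ with positive probability, Bayes' rule would give $b>\alpha$. So $G$ is degenerate, that is, $G=\delta_\mu$. Letting $x\uparrow1$ in Lemma B.2 then gives
$$1-\mu\le D(1,\mu)\le K(1-\mu)^2,$$
which is false.

The sender therefore always applies, and $G$ maximizes $\int(w-\kappa c)\,dG$ over $\mathcal M(F)$. Strict convexity forces $G=F$. Bayes' rule gives $b=\beta$, and the loss is $\int\rho(\theta)(\theta-\beta)^2\,dF$. Conversely, this outcome is an equilibrium with $\alpha=0$. ∎

### B.7 Corollary 5.2 Proof

(i) We have $L^*\le L(0,1)=\Lambda_1(F)$, which is a positive constant times $\kappa$. Both pooling losses therefore vanish along minimizers, so $t_1\to0$ and $t_2\to1$. The ratio $\Lambda_r(F|_{[t_1,t_2]})/\kappa$ does not depend on $\kappa$ and is continuous in the cutoffs. Hence $L^*/\Lambda_1(F)\to1$.

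Setting (7) to zero shows that $(t_1-a)^2/\kappa$ has a finite positive limit. By (4), $\gamma=t_1-a+O(\kappa)$.

(ii) With quadratic costs, the loss in Proposition 5.1 is $(\varepsilon/\kappa)\Lambda_1(F)$. Now apply (i).

(iii) $\Pi$ is continuous, so the bounds in Theorem 4.3 give $\Pi^*\to\Pi(0)=\max_m m\,\underline\Delta(m)$.

We have $m\Delta(m)=\mu-x_L(m)$, which is below $\mu$ for $m<1$ and equals $\mu$ at $m=1$. So $\Pi(0)=\mu$ if and only if $\Delta\ge\mu$ everywhere.

If $f$ is nonincreasing, then $F^{-1}$ is convex and $F^{-1}(0)=0$. Hence
$$x_L(m)=\int_0^1F^{-1}\big((1-m)t\big)\,dt\le(1-m)\mu,$$
which gives $\Delta(m)\ge\mu$. ∎
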